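# Dominated Winners and Non-Monotonicity in Weighted Soft Condorcet Optimization at Low Temperature

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Background:** Weighted Soft Condorcet Optimization (SCO) charges more for disagreements near the top of a vote. Koivula proved that it top-ranks a Condorcet winner whose margin is large relative to the weight ratio $r$, and recommended logarithmic weights.

**Objectives and Research Questions:** We ask how much more can be guaranteed. How many agents can beat the winner in every vote? Can better results make the winner lose?

**Methods:** We study minimizers of the discrete weighted loss for complete strict votes over $m$ agents. The results transfer to global minimizers of the soft loss below a profile-dependent temperature.

**Results:** Over all weights of ratio $r$ that do not increase down the ranking, the worst-case number of agents unanimously preferred to the winner is $\frac{r-1}{2r}m+O(1)$. We determine it to within one agent. The number is $\Theta(m/\ln m)$ for logarithmic and hyperbolic weights, and $\Theta(\sqrt m)$ for quadratic weights. For $m\ge4$, positive weights give a monotone rule exactly when they are constant or are differences of positional scores. For all other positive weights, moving the winner up one place in two votes can send it to one of the last three places.

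**Conclusions:** Adding a constant to hyperbolic weights excludes dominated winners for every $m$, but no fixed constant does so for logarithmic weights. For $m\ge4$, no non-constant top-weighting is monotone.

## KEYWORDS

agent evaluation; social choice; Pareto efficiency; monotonicity

## 1 INTRODUCTION

Soft Condorcet Optimization [7] ranks agents by treating tasks as voters and minimizing a smoothed Kemeny-Young objective. Since evaluators often care most about first place, Koivula [6] weights each pairwise disagreement by the two positions it involves in the vote, using the schemes of Vigna [10].

The guarantee in [6] depends on the ratio $r$ of the largest weight to the smallest. An agent that beats *every* rival by a normalized margin above $(r-1)/(r+1)$ is top-ranked. This leaves open what happens when no such agent exists.

The unweighted Kemeny-Young rule has two basic properties on all profiles [4]. Its winner is never *dominated*, that is, ranked below one fixed rival in every vote. It is also *monotone*: a winner that moves up in a vote remains a winner. Other top-sensitive versions of the rule keep both properties [5], so one might hope to add them to Koivula's guarantee.

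We quantify how far this is possible. Our results assume complete strict votes. They concern optimal rankings of the discrete loss, and hence global minimizers of the soft loss at sufficiently low temperature (Lemma 1). The contributions are as follows.

1. For weights that do not increase down the ranking, we bound the number of agents dominating the winner in terms of $m$ and $r$. A construction matches the bound to within one agent (Theorem 1).
2. We find the order of growth of this number for each of Vigna's three schemes. For logarithmic weights, the asymptotic bounds differ by a factor of two (Theorem 2).
3. For $m\ge4$, we characterize the monotone rules among all positive weight functions. Every other rule in the family can drop an improved winner to one of the last three places (Theorem 3).

## 2 BACKGROUND AND RELATED WORK

### 2.1 Top-Sensitive Rank Aggregation

The closest work is [6], which studies the Condorcet criterion but not domination or monotonicity. Related rules have mainly positive results.

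Farnoud et al. [3] assign position-dependent costs to adjacent swaps and prove a majority criterion. Gilbert et al. [5] count disagreements about the best element of small subsets. Their rule is not Condorcet-consistent, but it is monotone and respects unanimous comparisons. Phung and Hamel [9] give supermajority guarantees for it, and Aveni et al. [1] establish monotonicity and Pareto-type properties for a wider family. These distances differ from the loss in [6], for which we know of no earlier results on either property.

Several of our tools have classical antecedents. Lemma 1 uses the Gumbel representation of logistic choice [11]. Lemma 2 groups agents with identical margins, as in Conitzer [2]. Theorem 3 realizes prescribed margins in the spirit of McGarvey [8], using the distinction between score and cyclic components [13]. Its pairs of rankings are edges of the permutation polytope studied by Young [12]. We prove the versions we need.

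### 2.2 Weighted SCO

A profile is a nonempty finite list of strict rankings of all $m\ge3$ agents. Vote $v$ puts agent $v[i]$ in position $i$, and position $0$ is best. A weight function assigns a number $w(i,j)>0$ to each pair $i<j$. Its ratio is $r=w_{\max}/w_{\min}$.

We call $w$ *top-weighted* if it is nonincreasing in each argument. We call it *additive* if $w(i,j)=u_i+u_j$ for a positive nonincreasing sequence $u$. Vigna's schemes $w_{\log}$, $w_{\rm hyp}$ and $w_{\rm quad}$ are additive, with $u_i$ equal to $1/\ln(i+e)$, $1/(i+1)$ and $1/(i+1)^2$ respectively.

The discrete loss of a ranking $\pi$ and the soft loss of a rating vector $\theta$ are

$$L(\pi)=\sum_v\sum_{i<j}w(i,j)\,\mathbf 1\big(v[j]\succ_\pi v[i]\big),\qquad
\tilde L(\theta)=\sum_v\sum_{i<j}\frac{w(i,j)}{1+e^{(\theta_{v[i]}-\theta_{v[j]})/\tau}}.$$

Ratings lie in a fixed closed interval of positive length. A ranking is *optimal* if it minimizes $L$. A *winner* is an agent that is first in some optimal ranking.

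A vote with $a$ in position $i$ and $b$ in position $j>i$ contributes $w(i,j)$ to the weighted margin $M(a,b)$ and $-w(i,j)$ to $M(b,a)$. When an argument of $M$ is a set, we sum over its members. We have $L=\text{const}-F/2$, where

$$F(\pi)=\sum_{a\succ_\pi b}M(a,b).$$

Consequently, if $\pi$ is optimal and $\pi'$ is any ranking, then

$$\sum_{a\succ_\pi b,\ b\succ_{\pi'}a}M(a,b)\ \ge\ 0.\tag{1}$$

A *dominator* of $b$ is an agent ranked above $b$ in every vote. Let $\Delta(w)$ be the largest number of dominators that a winner can have, over all profiles on $m$ agents.

**Lemma 1 (Low temperature).** Fix $w$ and a profile. For all sufficiently small $\tau$, every global minimizer $\theta$ of $\tilde L$ has two properties. Every agent of maximum rating is a winner. If $a$ precedes $b$ in every optimal ranking, then $\theta_a>\theta_b$.

*Proof.* Add independent standard Gumbel variables to the numbers $\theta_a/\tau$ and sort, obtaining a random ranking $\Pi$. The difference of two such variables is logistic, so $\tilde L(\theta)=\mathbb E\,L(\Pi)$.

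There is nothing to prove if all rankings are optimal. Otherwise, let $L^*$ and $L^*+g$ be the two smallest values of $L$. Ratings spaced equally along an optimal ranking have soft loss tending to $L^*$ as $\tau\to0$. For small $\tau$, every minimizer therefore has soft loss below $L^*+g/m$, and so $\Pr(\Pi\text{ is not optimal})<1/m$.

An agent of maximum rating is first in $\Pi$ with probability at least $1/m$. If $\theta_b\ge\theta_a$, then $b$ precedes $a$ with probability at least $1/2$. Each of these events must therefore contain an optimal ranking. □

## 3 MOTIVATION

An evaluation method should not recommend a model when another is better on every task. It should also not reward a developer for deliberately underperforming. Two small examples show that weighted SCO can do both.

> **Example 1 (A dominated winner).** Let $m=6$, with $w(i,5)=1$ and all other weights equal to $3$. Five votes are $x_1\succ x_2\succ x_3\succ x_4\succ a\succ b$. Four votes begin with $a\succ b$ and continue with the four cyclic shifts of $x_1,\dots,x_4$. Then
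> $$M(b,x_i)=5,\qquad M(x_i,a)=5,\qquad M(a,b)=17.$$
> Placing $a$ above $b$ forces a violated margin of $5$ at each $x_i$, for a total of $20$. Placing $b$ first and $a$ last costs only $17$. Every optimal ranking does the latter (Lemma 2), although $a$ beats $b$ in all nine votes.

> **Example 2 (Winning by underperforming).** Take any of Vigna's schemes and $m\ge4$, and let $\delta=u_{m-2}-u_{m-1}>0$. Arrange $m-1$ agents on a circle. Form $2(m-1)$ votes by reading the circle from every starting point in both directions, and append a final agent $x$ to each vote. Any two circle agents are exchanged by a reflection, so their margin is zero.
>
> Each circle agent $y$ is second to last in two votes. Swap it with $x$ in $n_y\in\{0,1,2\}$ of them. This makes its defeats cheaper, giving $M(y,y')=(n_y-n_{y'})\delta$. All margins over $x$ remain positive.
>
> Fix a circle agent $c$ and set $n_y=1$ for the others. With $n_c=0$, agent $c$ is second to last in every optimal ranking. With $n_c=2$, it is the unique winner.

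## 4 DOMINATED WINNERS

Our constructions use the cycle in Example 1.

**Lemma 2 (Cycle lemma).** Partition the agents into $\{b\},S,D,T$, where $|S|=s\ge1$, $|D|=d\ge1$, and $T$ may be empty. Suppose that, for all $x\in S$ and $a\in D$,

$$M(b,x)=\alpha,\qquad M(x,a)=\beta,\qquad M(a,b)=\gamma>0,$$

with $s\alpha>d\gamma$ and $s\beta>\gamma$. Suppose also that $M(y,z)>0$ for all $y\notin T$ and $z\in T$. Then every optimal ranking has the form $b\succ S\succ D\succ T$.

*Proof.* By (1), no member of $T$ immediately precedes a nonmember, so $T$ comes last.

Up to a constant, the loss is the sum of $|M|$ over pairs ordered against the sign of their margin. Compare a given ranking with $b\succ S\succ D\succ T$, keeping the order within each class. The latter pays $d\gamma$ on pairs from different classes. If the former has $s'$ members of $S$ and $d'$ members of $D$ before $b$, it pays at least $s'\alpha+(d-d')\gamma+d'(s-s')\beta$ on those pairs. The excess is at least

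$$\frac{s'}s\,(s\alpha-d'\gamma)+\Big(1-\frac{s'}s\Big)\,d'(s\beta-\gamma),$$

which is positive unless $s'=d'=0$. In that case, any member of $D$ placed before a member of $S$ costs a further $\beta>0$. □

We will mix two families of votes with total masses $1$ and $\lambda$. The inequalities in Lemma 2 are strict, so $\lambda$ can be replaced by a nearby rational. Scaling then gives a finite profile.

### 4.1 Bounds from the Weight Ratio

**Theorem 1 (Domination and the weight ratio).**

(i) **Guarantee.** If $w$ is top-weighted with ratio $r$, and a winner has $d\ge1$ dominators, then
$$d\le\frac{r-1}{2r}(m+1)-1.$$

(ii) **Tightness.** Let $r>1$ and suppose that $d=\lfloor\frac{r-1}{2r}m\rfloor-1\ge1$. There are a top-weighted $w$ of ratio $r$ and a profile whose unique winner has $d$ dominators. They occupy the last $d$ places of every optimal ranking.

*Proof.* **Part (i).** Scale the weights to lie in $[1,r]$. Let $\pi$ be optimal with $b$ first, and list the set $D$ of its dominators as $a_1,\dots,a_d$ in the order of $\pi$. Let $S$ consist of the non-dominators between $b$ and $a_d$, and put $s=|S|$. For $x\in S$, let $a(x)$ be the first dominator after $x$.

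If vote $v$ has $b$ in position $p$, put $g_v=w(p-1,p)$, and let $G=\sum_vg_v$. Since $w$ is top-weighted, $M(a,b)\ge G$ for each $a\in D$.

Apply (1) to the move that puts $b$ just after $a_d$. This gives

$$M(b,S)\ge dG.\tag{2}$$

Next apply (1), for each $j\ge2$, to the move that puts $a_j$ just after $a_{j-1}$. Apply it also to the move that puts $a_1$ first. Summing gives

$$\sum_{x\in S}M(x,a(x))\ge M(a_1,b)\ge G.\tag{3}$$

Consider all pairs $(v,x)$ with $x\in S$. Let $Y$ count those in which $v$ ranks $x$ above $b$. Let $Q$ be the total weight of the comparisons between $b$ and $x$ in the remaining pairs. We need three estimates.

- Each pair counted by $Y$ has weight at least $1$, so $M(b,S)\le Q-Y$.
- If $x$ is below $b$, it loses to $a(x)$ with at least the weight with which it loses to $b$. Otherwise it contributes at most $r$ to $M(x,a(x))$. So the left side of (3) is at most $rY-Q$.
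- We have $1\le g_v$, and $w(p,j)\le w(p-1,p)=g_v$ for $j>p$. So $Q+Y\le sG$.

Thus $Q-Y\ge dG$ and $rY-Q\ge G$. Adding these gives $(r-1)Y\ge(d+1)G$, so $r>1$ and

$$sG\ \ge\ Q+Y\ \ge\ dG+2Y\ \ge\ \Big(d+\frac{2(d+1)}{r-1}\Big)G.$$

Hence $m+1\ge s+d+2\ge 2r(d+1)/(r-1)$, as required.

**Part (ii).** Set $w(i,m-1)=1$ and all other weights to $r$. Take $|D|=d$ and $|S|=s=m-1-d$, and note that $s\ge3$. Give mass $1$ to a vote $S\succ D\succ b$. Spread mass $\lambda$ equally over the votes $D\succ b\succ S$ obtained by cyclically shifting $S$. In the notation of Lemma 2,

$$s\alpha=\lambda(sr-r+1)-s,\qquad s\beta=sr-\lambda(sr-r+1),\qquad \gamma=1+\lambda r.$$

Choose $\lambda=(sr-r-1)/(sr-r+1)\in(0,1)$. Then $s\beta=r+1>\gamma$. The inequality $m(r-1)\ge2r(d+1)$ is equivalent to $s(r-1)\ge(d+1)(r+1)$. Therefore

$$s\alpha=s(r-1)-(r+1)\ge d(r+1)>d\gamma,$$

and Lemma 2 applies with $T=\emptyset$. □

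**Corollary 1 (Safe weight ratios).** Let $m\ge5$. If $r<(m+1)/(m-3)$, no top-weighted scheme of ratio $r$ has a dominated winner. If $r\ge m/(m-4)$, some such scheme has one.

A bound on $r$ alone therefore excludes dominated winners only up to $r=1+4/m+O(m^{-2})$. For $r<2$, the weights in part (ii) are themselves additive: take $u_{m-1}=1-r/2$ and $u_i=r/2$ otherwise.

### 4.2 Vigna Weights

**Theorem 2 (Domination under Vigna weights).** As $m\to\infty$,

$$\Big(\frac1{4e}-o(1)\Big)\frac m{\ln m}\ \le\ \Delta(w_{\log})\ \le\ \Big(\frac1{2e}+o(1)\Big)\frac m{\ln m},$$

$$\Delta(w_{\rm hyp})=\Theta\Big(\frac m{\ln m}\Big),\qquad \Delta(w_{\rm quad})=\Theta(\sqrt m).$$

The lower bounds are attained on profiles with a unique winner.

The proof uses two lemmas that hold for all additive weights. Write

$$U_p=\sum_{i<p}u_i,\qquad h(p)=\max_{i<p}\ i\,(u_i-u_p).$$

**Lemma 3 (Upper bounds).** Let $w$ be additive and $\pi$ optimal. Suppose exactly $d\ge1$ dominators of an agent $b$ come after $b$ in $\pi$. Let $p_v\ge d$ be the position of $b$ in vote $v$. Then

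$$(d+3)\sum_vu_{p_v}\le\sum_vh(p_v).\tag{4}$$

If $b$ is first in $\pi$, then also

$$\sum_v\Big[\sum_{i>p_v}(u_i+u_{p_v})-\sum_{i<p_v}(u_i+u_{p_v})\Big]\ge0.\tag{5}$$

*Proof.* Inequality (5) is (1) for the move that puts $b$ last.

For (4), list these dominators as $a_1,\dots,a_d$ in the order of $\pi$. Let $X_j$ be the set of non-dominators between $b$ and $a_j$. Put $V=\sum_vu_{p_v}$, so that $M(a_j,b)\ge2V$.

Moving $b$ to just after $a_j$ gives $M(b,X_j)\ge2jV$. Moving all the $a_j$, in order, to just before $b$ gives $\sum_jM(X_j,a_j)\ge2dV$. Hence

$$\sum_{j=1}^d\big[M(b,X_j)+M(X_j,a_j)\big]\ge d(d+3)V.$$

Consider a vote with $a_j$ in position $i$ and $b$ in position $p>i$. Its contribution to $M(b,x)+M(x,a_j)$ is $u_i-u_p$ if $x$ is above both agents. The contribution is negative if $x$ is between them, and is $u_p-u_i\le0$ if $x$ is below both. Only $i$ agents are above both, so the vote contributes at most $h(p)$ to each bracket. Dividing by $d$ proves (4). □

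For the lower bounds, choose positive integers $k,s,d,\ell$ with $k+s+2d<\ell<m$. Take $|S|=s$ and $|D|=d$, and assign positions as follows.

| Family | Mass | Positions of $D$ | Position of $b$ | Positions of $S$ |
|---|---|---|---|---|
| 1 | $1$ | $k+d+s+1,\dots,k+2d+s$ | $\ell$ | $k+d+1,\dots,k+d+s$ |
| 2 | $\lambda$ | $k,\dots,k+d-1$ | $k+d$ | $k+d+1,\dots,k+d+s$ |

The remaining agents form $T$ and fill the unused positions. Within each family, shift $S$, $D$ and $T$ cyclically through their positions, uniformly and independently. Every member of $D$ dominates $b$. For $y\notin T$, the margin $M(y,z)$ is the same for all $z\in T$.

Let $\bar u$ be the mean of $u$ over the positions of $S$. Let $\mu_1$ and $\mu_2$ be its means over the positions of $D$ in the two families. Set

$$\lambda=\frac{\bar u+\mu_1-4u_k/s}{\bar u+\mu_2}.\tag{6}$$

**Lemma 4 (Construction).** Suppose that

$$s\big[(u_{k+s+2d}-u_\ell)-(u_k-u_{k+d})\big]\ge4(d+1)u_k.\tag{7}$$

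Then $0<\lambda<1$, and $b$ is the unique winner provided that $M(y,T)>0$ for all $y\notin T$. This last condition holds whenever

$$(m-1-\ell)u_\ell>2U_\ell.\tag{8}$$

*Proof.* Condition (7) gives $s\mu_1>4u_k$, so $\lambda>0$. Since $\mu_1\le\mu_2$, we have $\lambda<1$. The margins in Lemma 2 are

$$\begin{aligned}
\alpha&=\lambda(\bar u+u_{k+d})-(\bar u+u_\ell),\\
\beta&=(\bar u+\mu_1)-\lambda(\bar u+\mu_2),\\
\gamma&=(\mu_1+u_\ell)+\lambda(\mu_2+u_{k+d}).
\end{aligned}$$

By (6), $s\beta=4u_k>\gamma$. By (7),

$$s(\alpha+\beta)=s\big[(\mu_1-u_\ell)-\lambda(\mu_2-u_{k+d})\big]\ge4(d+1)u_k.$$

Thus $s\alpha\ge4du_k>d\gamma$, and Lemma 2 gives the claim about $b$.

Finally, fix a vote and $y\notin T$. Each of the $m-1-\ell$ positions after $\ell$ contributes at least $u_\ell$ to $M(y,T)$. A member of $T$ above $y$ has some position $i<\ell$ and contributes at least $-2u_i$. So (8) makes every vote's contribution positive. □

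*Proof of Theorem 2.* Write $\Lambda=\ln m$.

**Hyperbolic and quadratic weights.** Let $u_i=(i+1)^{-\kappa}$ with $\kappa\in\{1,2\}$. Each bracket in (5) is at most $2mu_d-U_d$, so $U_d\le2mu_d$. For $\kappa=1$ this gives $(d+1)\ln(d+1)\le2m$. For $\kappa=2$ it gives $(d+1)^2\le2m$. Both upper bounds follow.

For the lower bounds, take $s=k$, $\ell=4k$ and $d=\lfloor k/200\rfloor$, and divide (7) by $ku_k$. As $k\to\infty$, the right side tends to $0.02$. The left side has limit at least $3^{-\kappa}-4^{-\kappa}-\kappa/200>0.03$. So (7) holds for large $k$, and it remains to satisfy (8).

- For $\kappa=1$, choose $k=\lfloor m/(9\Lambda)\rfloor$. The left side of (8) is $(9/4+o(1))\Lambda$, and the right side is at most $(2+o(1))\Lambda$.
- For $\kappa=2$, choose $k=\lfloor\sqrt m/8\rfloor$. The left side tends to $4$, and the right side is below $\pi^2/3$.

**Logarithmic weights: estimates.** Uniformly for $m/\Lambda^3\le i\le p<m$,

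$$u_i=\frac{1+o(1)}\Lambda,\qquad u_i-u_p=\frac{1+o(1)}{\Lambda^2}\ln\frac{p+e}{i+e}.\tag{9}$$

The earlier terms are at most $1$, so

$$\sum_{i<m}|u_i-1/\Lambda|=o(m/\Lambda).\tag{10}$$

For $i<m/\Lambda^3$, we have $i(u_i-u_p)\le m/\Lambda^3$. For larger $i$, use (9) and $i\ln\frac{p+e}{i+e}\le i\ln\frac pi\le\frac pe$. Uniformly for $1\le p<m$, this yields

$$h(p)\le\frac{p/e+o(m)}{\Lambda^2}.\tag{11}$$

**Logarithmic weights: upper bound.** We may assume $d\ge m/\Lambda^3$, so (9) applies to every $p_v$. By (10), each bracket in (5) equals $(2m-4p_v+o(m))/\Lambda$. The mean of $p_v$ is therefore at most $(1/2+o(1))m$. Substituting (9) and (11) into (4) gives $d\le(1/(2e)+o(1))m/\Lambda$.

**Logarithmic weights: lower bound.** Fix $0<\xi<1/(4e)$, and choose $\varepsilon>0$ so small that

$$4\xi<\frac1e\ln\frac{1-2\varepsilon}{1/e+\varepsilon}.$$

Take $k=\lfloor\varepsilon m\rfloor$, $s=\lfloor m/e\rfloor$, $\ell=\lfloor(1-2\varepsilon)m\rfloor$ and $d=\lfloor\xi m/\Lambda\rfloor$. By (9), condition (7) holds for large $m$, and $\lambda=1-o(1)$.

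Fix $y\notin T$. By (9) and (10), a vote with $f$ members of $T$ above $y$ contributes $(2|T|-4f+o(m))/\Lambda$ to $M(y,T)$. In family 1 we have $f\le|T|-(m-1-\ell)$, and in family 2 we have $f=k$. Hence

$$M(y,T)\ge\frac{4(m-\ell-k)+o(m)}\Lambda=\frac{(4\varepsilon+o(1))m}\Lambda>0.$$

Lemma 4 applies. Letting $\xi$ approach $1/(4e)$ completes the proof. □

> **Example 3 (Logarithmic weights with 500 agents).** Take $m=500$ and $(k,s,d,\ell)=(20,130,1,350)$. To four decimals, $u_{20},u_{21},u_{152},u_{350},u_{499}$ are $0.3202$, $0.3158$, $0.1983$, $0.1705$, $0.1608$. The left side of (7) exceeds $3$, the right side is below $2.6$, and $\lambda>1/2$.
>
> For $y\in S\cup D$, each vote contributes at least $346(0.32)-22(2)>0$ to $M(y,T)$. For $y=b$, votes in the two families contribute at least
> $$149(0.33)-22(1.2)-197(0.37)>-51\quad\text{and}\quad 348(0.47)-20(1.32)>137.$$
> So $M(b,T)>0$, and the dominated agent $b$ is the unique winner.

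A natural repair is to mix the weighted loss with the unweighted one. Whether this works depends on the scheme.

**Corollary 2 (Adding a constant).** Under $w_{\rm hyp}+\frac12$, for every $m$, optimal rankings place each agent below all its dominators. For every fixed $\eta>0$, however, $\Delta(w_{\log}+\eta)=\Theta(m/\ln^2m)$.

*Proof.* In the first case, $u_i=\frac14+\frac1{i+1}$. Then $h(p)<1<4u_p$, so (4) cannot hold with $d\ge1$.

In the second case, $u_i>\eta/2$, and the constant does not affect $h$. The upper bound follows from (4) and (11). For the lower bound, take $s=k=\lfloor m/13\rfloor$, $\ell=4k$ and $d=\lfloor\xi m/\Lambda^2\rfloor$. The ratio of the two sides of (8) tends to $9/8$. The two sides of (7) are asymptotic to $m\ln2/(13\Lambda^2)$ and $2\eta\xi m/\Lambda^2$. Lemma 4 therefore applies for small fixed $\xi>0$. □

## 5 MONOTONICITY

Call $w$ *monotone* if a winner always remains a winner after moving up one place in one vote. Say that $w$ has *scoring form* if $w(i,j)=\phi_i-\phi_j$ for some vector $\phi$. In this section, $w$ need not be additive or top-weighted.

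**Theorem 3 (Monotonicity dichotomy).** Let $m\ge4$ and let $w$ be any positive weight function.

(i) **Guarantee.** If $w$ is constant or has scoring form, it is monotone.

(ii) **Failure.** Otherwise there are two profiles, each with a unique optimal ranking, that differ only in that an agent $c$ moves up one place in two votes. Before the change, $c$ is first in the optimal ranking. Afterwards, it is in one of the last three places. In particular, $w$ is not monotone.

*Proof.* **Part (i).** Both cases are classical. With constant weights, moving $c$ past $x$ in a vote increases $F$ equally for all rankings with $c\succ x$ and decreases it for the others. An optimal ranking headed by $c$ stays optimal.

With scoring form, $M(a,b)$ is the difference between the total $\phi$-scores of $a$ and $b$, so the optimal rankings are those sorted by score. Positivity makes $\phi$ decreasing. Moving $c$ up therefore raises its score and raises no other.

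**Part (ii).** Extend $w$ to an antisymmetric matrix $W$, with $W(i,j)=w(i,j)$ for $i<j$. Let $M_v$ be the margin matrix of a single vote $v$.

*Step 1: Every antisymmetric matrix is a combination of all the $M_v$ with positive coefficients.* There are positions $i,j,k$ with

$$\omega:=W(i,j)+W(j,k)+W(k,i)\ne0,$$

since otherwise $\phi_i=W(i,m-1)$ would give scoring form. Suppose an antisymmetric matrix $Z$ is orthogonal to every $M_v$, so that

$$\sum_{p<q}W(p,q)\,Z(v[p],v[q])=0\quad\text{for all }v.\tag{12}$$

Place any three agents $a,b,c$ in positions $i,j,k$ in all six ways, keeping the others fixed. Add the six equations (12), each multiplied by the sign of its permutation. Terms involving at most one of these positions cancel, leaving

$$2\omega\,\big(Z(a,b)+Z(b,c)+Z(c,a)\big)=0.$$

Hence $Z(a,b)=\zeta_a-\zeta_b$ for some vector $\zeta$. Now apply (12) to a vote that sorts $\zeta$ in decreasing order. All terms are nonnegative and all weights are positive, so $Z=0$.

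The $M_v$ therefore span the antisymmetric matrices. Their sum over all $m!$ votes is zero, so we can add a common constant to the coefficients to make them positive.

*Step 2: An improvement of $c$ that favors a ranking with $c$ near the bottom.* Since $w$ is not constant, there are $i$ and $k\notin\{i,i+1\}$ with

$$\delta:=W(i,k)-W(i+1,k)\ne0.$$

Let $v$ have agents $x,c,z$ in positions $i,i+1,k$, and let $v'$ result from swapping $x$ and $c$. Let $R$ be the other $q=m-3\ge1$ agents, in a fixed order. Replacing $v$ by $v'$ changes $M(c,z)$ by $\delta$ and $M(x,z)$ by $-\delta$. It leaves $M(c,R)+M(x,R)$ unchanged. Define two rankings as follows.

| Case | $\pi$ | $\pi'$ | $(F(\pi)-F(\pi'))/2$ |
|---|---|---|---|
| $\delta>0$ | $c\succ x\succ R\succ z$ | $R\succ c\succ z\succ x$ | $M(c,R)+M(x,R)+M(x,z)$ |
| $\delta<0$ | $c\succ z\succ x\succ R$ | $z\succ R\succ c\succ x$ | $M(c,R)+M(x,R)+M(c,z)$ |

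In both cases, the replacement decreases $F(\pi)-F(\pi')$ by $2|\delta|$.

*Step 3: A matrix $M^*$ for which exactly $\pi$ and $\pi'$ maximize $F$.* Give every pair on which they agree a margin, in their common direction, so large that all maximizers respect it. Let $\rho$ be any ranking respecting these pairs.

If $\delta>0$, set $M^*(x,y)=2$ and $M^*(y,c)=1$ for $y\in R$, and set $M^*(z,x)=q$. Let $A$ and $B$ count the members of $R$ that precede $x$ and $c$, respectively, in $\rho$. Let $C=\mathbf 1(z\succ_\rho x)$. Since $c\succ_\rho x$ and $R\succ_\rho z$, we have $B\le A$ and $qC\le A$. Thus

$$\tfrac12\big(F(\rho)-F(\pi)\big)=-2A+B+qC\le0.$$

If $\delta<0$, set $M^*(x,y)=1$ and $M^*(y,c)=2$ for $y\in R$, and set $M^*(c,z)=q$. Define $A$ and $B$ as before, and let $C=\mathbf 1(z\succ_\rho c)$. Since $c\succ_\rho x$ and $z\succ_\rho R$, we have $B\le A$ and $B\le qC$. Thus

$$\tfrac12\big(F(\rho)-F(\pi)\big)=-A+2B-qC\le0.$$

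In either case, equality holds exactly when $A=B=qC$. This means $\rho=\pi$ if $C=0$, and $\rho=\pi'$ if $C=1$.

*Step 4: Finite profiles.* By Step 1, write $M^*=\sum_\sigma\nu_\sigma M_\sigma$, with $\nu_\sigma>0$ for every possible vote $\sigma$. Take $\lfloor N\nu_\sigma\rfloor$ copies of each vote. As $N\to\infty$, the margin matrix is $NM^*+O(1)$. Hence $|F(\pi)-F(\pi')|\le K$ for a constant $K$, while every other ranking trails by $\Omega(N)$.

Let $P_t$ be the profile obtained by changing $t$ copies of $v$ into $v'$, with negative $t$ meaning the reverse change. For large $N$ and all integers $|t|\le K/(2|\delta|)+3$, this profile exists and only $\pi$ or $\pi'$ can be optimal. Choose the largest $t$ for which $F(\pi)>F(\pi')$. By Step 2, $\pi$ is the unique optimum of $P_t$, and $\pi'$ is the unique optimum of $P_{t+2}$. □

**Corollary 3 (Monotone top-weighting).** For $m\ge4$, a top-weighted scheme is monotone if and only if it is constant.

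*Proof.* Scoring form gives $w(0,2)=w(0,1)+w(1,2)>w(0,1)$, which top-weighting excludes. □

## 6 DISCUSSION

### 6.1 Choice of Weighting Function

The Condorcet bound in [6] is most favorable to logarithmic weights and least favorable to quadratic weights. Worst-case domination orders the schemes differently. For large $m$, logarithmic weights admit as many dominators as hyperbolic weights, up to constants, and far more than quadratic weights.

An evaluator who needs unanimous comparisons respected can use $w_{\rm hyp}+\frac12$. Monotonicity is more demanding. Among positive weights it requires the Kemeny-Young rule or a positional scoring rule, although other losses such as that of [5] also provide it.

### 6.2 Limitations and Future Work

Our statements about the soft loss concern global minimizers below a temperature that depends on the profile. They do not describe stochastic gradient descent at a fixed temperature, or the frequency of these failures in real data. The upper bounds assume complete votes.

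We have not determined the leading constants in Theorem 2. For logarithmic weights, the gap between $1/(4e)$ and $1/(2e)$ remains open.

## 7 CONCLUSION

We have bounded how far the guarantees of weighted SCO can be extended, for complete votes at low temperature. Under top-weighting of ratio $r$, the worst-case fraction of agents dominating the winner tends to $(r-1)/(2r)$. Under each of Vigna's schemes, the worst-case number of dominators grows without bound. With at least four agents, the only monotone positive weights are constants and differences of positional scores.
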